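# A fourth-root approximation method for minimum-volume hyperspectral unmixing and its conditional optimality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimum-volume methods for linear hyperspectral unmixing fit a simplex with $p$ vertices to $n$ pixels. We study how closely the resulting nonconvex models can be solved globally in polynomial time. For the minimum-volume enclosing simplex, we give a deterministic algorithm with approximation factor $(Cp^{1/4}\log^{3/4}n)^p$, where $C$ is an absolute constant. The best earlier factor known to us is $(C\sqrt p)^p$. The same algorithm solves the log-determinant penalized model, for all full-rank data and every weight $\lambda>0$, within an additive error $\lambda p\log(Cp^{1/4}\log^{3/4}n)$. Assuming the planted dense subgraph conjecture, the exponent $1/4$ cannot be lowered for either model, even when $n$ is polynomial in $p$. Both bounds come from a square law. Let $n$ be polynomial in $p$, and suppose that the smallest enclosing simplex exceeds the largest inscribed simplex in volume by a factor of at most $p^{gp}$, where $0<g\le1/4$. Then an enclosing simplex with factor $p^{(2g+o(1))p}$ can be found efficiently and, under the conjecture, one with factor $p^{(2g-\epsilon)p}$ cannot.

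**Keywords:** linear hyperspectral unmixing; minimum-volume simplex; convex relaxation; approximation algorithm; planted dense subgraph

**Mathematics Subject Classification:** 90C26, 68W25, 52B55, 68Q17

## 1. Introduction

Linear hyperspectral unmixing (LHU) explains each pixel of an image as a convex combination of a few material spectra, called endmembers. After dimensionality reduction, the data form a matrix $Y=[y_1,\dots,y_n]\in\mathbb R^{p\times n}$, which we assume to have rank $p\ge2$. The mixing model is $Y=MS$, where the columns of $S$ lie in $\mathcal S_p=\{s\ge0:\mathbf 1^\top s=1\}$. With $Q=M^{-1}$, it reads $QY=S$.

Craig [2] proposed to estimate the endmembers by the smallest simplex containing the pixels. Suppose that the pixels lie on a hyperplane $a^\top y=1$. The volume of an enclosing simplex is a fixed multiple of $V(Q)=1/|\det Q|$, so the problem is

$$V^*=\min\{V(Q):\ Qy_i\in\mathcal S_p,\ i=1,\dots,n\}.\tag{1.1}$$

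This is the minimum-volume enclosing simplex problem in dimension $p-1$. Its global minimizer can identify the endmembers even when no pixel is pure [3]. For noisy data, the constraints are usually replaced by a penalty [4, 5]. Zhang and Xu [1] consider

$$\psi^*=\min_Q\psi(Q),\qquad \psi(Q)=\frac12\sum_{i=1}^n\operatorname{dist}^2(Qy_i,\mathcal S_p)-\lambda\log|\det Q|,\tag{1.2}$$

where $\lambda>0$ and no hyperplane is assumed. They prove conditional convergence of a stochastic adaptive moments method to stationary points. This leaves open how close to the global minimum an efficient solver can get.

Problem (1.1) is NP-hard [6]. Galicer, Merzbacher and Pinasco [7] gave a randomized construction of an enclosing simplex whose volume is at most $(C\sqrt p)^p$ times that of the enclosed body, and showed that this comparison is sharp. It yields the factor $(C\sqrt p)^p$ for (1.1), the best earlier guarantee that we know. We know of no global guarantee for (1.2).

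The opposite criterion, due to Winter [8], maximizes the volume of a simplex spanned by pixels. Its value $W=\max|\det[y_{i_1},\dots,y_{i_p}]|$ can be approximated within $\exp(p/2+o(p))$, as shown by Nikolov [9]. We use it as a scale for (1.1) and put

$$\Gamma(Q)=(V(Q)/W)^{1/p},\qquad \Gamma^*=(V^*/W)^{1/p}\ge1.$$

Thus $\Gamma^*=1$ when every endmember has a pure pixel, and $\Gamma^*$ grows as the scene becomes more mixed.

This paper makes three contributions. First, we give a deterministic polynomial-time method whose output $\hat Q$ satisfies

$$V(\hat Q)\le\rho^pV^*\ \text{ for (1.1)},\qquad \psi(\hat Q)\le\psi^*+\lambda p\log\rho\ \text{ for (1.2)},\qquad \rho=Cp^{1/4}\log^{3/4}n.$$

The first bound improves on [7] whenever $\log n=o(p^{1/3})$. Second, for (1.1) the method obeys the square law

$$\Gamma(\hat Q)\le C\min\{(\Gamma^*)^2\log n,\ \sqrt{p\log n}\}.$$

Third, assuming the planted dense subgraph conjecture, we prove that the exponent $1/4$ is optimal for both models, and that the square law has the optimal exponent at every level $\Gamma^*\le p^g$.

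The method attaches a candidate row of $Q$ to each pixel. Linear programs attached to single samples were used for dictionary learning by Spielman, Wang and Wright [10], and self-dictionary programs for pure-pixel factorization by Bittorf et al. [11]. Here the rows are coupled by one log-determinant program, and no generative model is assumed. We also use D-optimal designs [12], Lewis's change of coordinates [13], and pessimistic estimators [14].

Section 2 introduces the convex relaxation, and Section 3 describes the complete method. Section 4 proves the approximation guarantees. Section 5 proves the matching lower bounds, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the unit vectors, and $C$ for absolute constants. We put $\ell=\log(2np)$, so that $2<\ell\le3\log n$, and $P=I-\frac1p\mathbf 1\mathbf 1^\top$. The orthogonal discrete cosine matrix of order $d$ is denoted by $U_d$; its entries are at most $\sqrt{2/d}$ in absolute value. Inequalities between vectors are entrywise. The inputs $Y$ and $\lambda$ are rational.

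## 2. The anchored convex relaxation

We treat the two models together and refer to (1.1) as the case $\lambda=0$. The first step is a weighted whitening. Define

$$\mathcal D=\{\pi\in\mathbb R^n_+:\ \mathbf 1^\top\pi\le1,\ \lambda p^2\pi_i\le1\text{ for all }i\},\qquad \Sigma(\pi)=\sum_i\pi_iy_iy_i^\top.$$

We compute $\pi\in\mathcal D$ that maximizes $\log\det\Sigma(\pi)$ to within $1/20$, and replace each $y_i$ by $\Sigma(\pi)^{-1/2}y_i$. After the corresponding change of the variable $Q$, this shifts $\psi$ by a constant and preserves ratios of volumes. Until the end of Section 4, we therefore have

$$\sum_i\pi_iy_iy_i^\top=I.\tag{2.1}$$

Let $B=\{i:\|y_i\|^2>2p\}$ be the set of far pixels.

A row of $Q$ should map the data to a nonnegative abundance vector, up to a residual. The next definition records this decomposition.

**Definition 2.1** (Filters and banks). A *filter* is a tuple $f=(r,b,s,\xi)\in\mathbb R^p\times\mathbb R_+\times\mathbb R_+^n\times\mathbb R^n$ with

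$$Y^\top r+b\mathbf 1=s+\xi.$$

Its *cost* is $c(f)=pb+\|s\|_\infty+\|\xi\|/\sqrt\lambda$. For $\lambda=0$, we require $\xi=0$ and omit the last term. A finite family of filters is *admissible* if

$$\sum_js_j\le\mathbf 1,\qquad \sum_jc(f_j)\le3p.$$

For a family of $p$ filters, let $R$ be the matrix with rows $r_k^\top$, and call $|\det R|^{1/p}$ its *size*. A *bank* is an admissible family of $p$ filters with $b_k\le1/p$ for all $k$ and $\sum_k\|\xi_k\|^2\le\lambda p$.

Filters form a convex cone on which $c$ is sublinear. Let $v$ be the supremum of the sizes of admissible families of $p$ filters. Section 4 shows that $v$ bounds the optimum of both models.

The *anchors* $z_1,\dots,z_{2n}$ are the vectors $\pm y_i/\|y_i\|$, with zero pixels giving zero anchors. The relaxation assigns one filter to each anchor:

$$\max\ \log\det\frac{\Phi+\Phi^\top}2\quad\text{s.t.}\quad \Phi=\sum_{j=1}^{2n}z_jr_j^\top,\quad \Phi+\Phi^\top\succ0,\quad (f_j)_{j=1}^{2n}\text{ admissible}.\tag{2.2}$$

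Since $\Phi$ is linear in the filters, this is a convex program.

## 3. The anchored filter method

The method builds two banks and converts the larger one into a solution.

The first bank is obtained by rounding a solution of (2.2). We choose coordinates by solving

$$\max_{L\succ0}\ \log\det L\quad\text{s.t.}\quad\sum_j\|Lr_j\|\le p.\tag{3.1}$$

We then select filters greedily, charging more for pixels that already carry a large total abundance.

---

**Algorithm 1.** Rounding.

**Input:** a feasible solution $(f_j)$ of (2.2), with zero filters removed.

1. Solve (3.1) to within $1/10$, and set $\bar s=0\in\mathbb R^n$.
2. For $k=1,\dots,p$:
   - let $P_k$ be the orthogonal projector onto $\{L\hat r_1,\dots,L\hat r_{k-1}\}^\perp$;
   - set $\omega_i=\exp(\bar s_i)/\sum_{i'}\exp(\bar s_{i'})$ and $\chi_j=c(f_j)+p\,\omega^\top s_j$;
   - choose $j$ maximizing $\|P_kLr_j\|/\chi_j$;
   - set $\hat f_k=f_j/\chi_j$ and $\bar s\leftarrow\bar s+\hat s_k$.
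3. Return $\hat f_1/(2\ell),\dots,\hat f_p/(2\ell)$.

---

The second bank, called the *flat bank*, is a scaled rotation. Choose signs $\sigma\in\{\pm1\}^p$ such that $\tilde U=U_p\operatorname{diag}(\sigma)$ satisfies

$$\|\tilde Uy_i\|_\infty\le\sqrt{8\ell}\qquad(i\notin B).\tag{3.2}$$

Such signs can be found deterministically. For independent uniform signs, the inequality $\cosh x\le\exp(x^2/2)$ gives

$$\mathbb E\sum_{k}\sum_{i\notin B}\cosh\big(\sqrt{\ell/2}\,(\tilde Uy_i)_k\big)\le np\exp(\ell).$$

The conditional expectation of each term is an explicit product of hyperbolic cosines. Fixing the signs one at a time without increasing the conditional expectation of the sum gives (3.2). The flat bank has $R=\tilde U/(2p\sqrt{8\ell})$ and $b_k=1/(2p)$. For $i\notin B$, we put $s_{ki}=r_k^\top y_i+b_k$ and $\xi_{ki}=0$. For $i\in B$, we put $s_{ki}=b_k$ and $\xi_{ki}=r_k^\top y_i$.

It remains to pass from a bank to a matrix $Q$. Projecting first onto the affine hull of $\mathcal S_p$ gives

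$$\psi(Q)=F_1(Q)+F_2(Q^\top\mathbf 1)-\lambda\log|\det Q|,\tag{3.3}$$

where

$$F_1(Q)=\frac12\sum_i\operatorname{dist}^2\big(PQy_i+\tfrac1p\mathbf 1,\mathcal S_p\big),\qquad F_2(h)=\frac1{2p}\|Y^\top h-\mathbf 1\|^2.$$

Let $R_k$ be $R$ with its $k$th row replaced by zero, and define

$$Q_k(h)=\tfrac12PR_k+\tfrac1p\mathbf 1h^\top.$$

Then $Q_k(h)^\top\mathbf 1=h$, the term $F_1(Q_k(h))$ does not depend on $h$, and $\det Q_k(h)$ is linear in $h$. Minimizing $\psi(Q_k(h))$ therefore splits into two convex problems, one for each sign of the determinant. Each reduces to a scalar quadratic equation.

---

**Algorithm 2.** Anchored filter method.

**Input:** $Y$ and $\lambda\ge0$.

1. Whiten the data as in Section 2.
2. Solve (2.2) to within $1$, and apply Algorithm 1.
3. Construct the flat bank, and keep the bank of larger size.
4. If $\lambda>0$, let $\hat Q$ minimize $\psi(Q_k(h))$ over $k$ and $h$. If $\lambda=0$, let $\hat Q$ maximize $|\det Q_k(a)|$ over $k$.
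5. Return $\hat Q$ in the original coordinates.

---

**Remark 3.1** (Running time). The three log-determinant programs have polynomial size, bounded feasible sets and explicit interior points, and they are needed only to constant additive accuracy. The ellipsoid method [18] solves them in time polynomial in the input length. The remaining steps use linear algebra and elementary functions. We describe them in exact arithmetic. Approximating the irrational quantities to polynomially many bits affects only the constants below. The filters themselves can be kept rational, so the output is exactly feasible when $\lambda=0$.

## 4. Approximation analysis

Up to logarithms, the flat bank has size $1/p$ and the rounded bank has size at least $\sqrt p\,v^2$. The geometric mean of these quantities is $v/p^{1/4}$. We now prove these statements. Define

$$A(r)=\sum_i\pi_i\|y_i\|\,|y_i^\top r|.$$

**Lemma 4.1** (Consequences of whitening). *The following hold.*

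1. *$\sum_{i\in B}\|y_i\|^2\le2\lambda p^3$. In particular, $B=\emptyset$ when $\lambda=0$.*
2. *For $r\ne0$, the vector $r/A(r)$ is a convex combination of anchors. Hence $\|r\|\le A(r)$.*
3. *Every admissible family satisfies $\sum_jA(r_j)\le4\sqrt p$.*

*Proof.* We first claim that $\operatorname{Tr}\Sigma(\pi')\le2p$ for all $\pi'\in\mathcal D$. Otherwise, with $\eta=1/(8p)$,

$$\det\big((1-\eta)I+\eta\Sigma(\pi')\big)\ge(1-p\eta)(1+2p\eta)=35/32.$$

Since $\log(35/32)>1/20$, this contradicts the choice of $\pi$.

Suppose that $B\ne\emptyset$. If $|B|\ge\lambda p^2$, the uniform distribution on $B$ belongs to $\mathcal D$ and violates the claim. Thus $|B|<\lambda p^2$, and the claim for $\pi'=\mathbf 1_B/(\lambda p^2)$ gives (1).

Part (2) follows from $r=\sum_i\pi_i(y_i^\top r)y_i$, which is a consequence of (2.1).

For (3), the trace of (2.1) gives $\sum_i\pi_i\|y_i\|^2=p$. Hence $\sum_i\pi_i\|y_i\|\le\sqrt p$ and, for $\lambda>0$, also $\sum_i\pi_i^2\|y_i\|^2\le1/(\lambda p)$. Using $|y_i^\top r_j|\le s_{ji}+b_j+|\xi_{ji}|$ and the Cauchy–Schwarz inequality, we obtain

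$$\sum_jA(r_j)\le\sqrt p\Big(1+\sum_jb_j\Big)+\sum_j\frac{\|\xi_j\|}{\sqrt{\lambda p}}\le\sqrt p+\frac1{\sqrt p}\sum_jc(f_j)\le4\sqrt p.$$

The terms with $\xi_j$ are absent when $\lambda=0$. $\square$

**Lemma 4.2** (Bound on the optimum). *Let $Q$ be nonsingular and $h=Q^\top\mathbf 1$. If $\lambda>0$, then*

$$|\det Q|\exp(-F_1(Q)/\lambda)\le(4v)^p\|h\|.$$

*If $\lambda=0$ and $Q$ is feasible for (1.1), then $h=a$ and $|\det Q|\le(4v)^p\|a\|$.*

*Proof.* Let $q_1^\top,\dots,q_p^\top$ be the rows of $PQ$, and let $\nu$ be the $(p-1)$-dimensional volume of the parallelepiped spanned by $q_1,\dots,q_{p-1}$. The rows of $Q$ are $(q_k+h/p)^\top$ and sum to $h^\top$. Therefore

$$|\det Q|=|\det[q_1,\dots,q_{p-1},h]|\le\nu\|h\|.$$

Write $PQY+\frac1p\mathbf 1\mathbf 1^\top=S+\Xi$, where the columns of $S$ lie in $\mathcal S_p$ and $\|\Xi\|_F^2=2F_1(Q)=\lambda px^2$ with $x\ge0$. For $\lambda=0$, we have $\Xi=0$ and take $x=0$. Put $\kappa=1/\max\{1,x\}$, and let $s_k,\xi_k$ be the rows of $S,\Xi$. The filters $\kappa(q_k,1/p,s_k,\xi_k)$, $k<p$, form an admissible family, because each of the three parts of their total cost is at most $p$.

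We add one more filter. Let $r$ be orthogonal to $q_1,\dots,q_{p-1}$ with $\|r\|=1/(2p)$, and let $b=1/2$. Put $\xi_i=r^\top y_i$ on $B$ and $\xi_i=0$ elsewhere. Then $s=Y^\top r+b\mathbf 1-\xi$ lies in $[0,1]^n$, and $\|\xi\|^2\le\lambda p/2$ by Lemma 4.1. This filter is admissible by itself. Halving all $p$ filters gives an admissible family, so

$$v^p\ge2^{-p}\kappa^{p-1}\nu/(2p)\ge(\kappa/4)^p\nu.$$

Finally, $\kappa^p\ge\exp(-px^2/2)$, and $px^2/2=F_1(Q)/\lambda$ when $\lambda>0$. $\square$

The next proposition is the main step. It shows that an unknown optimal family can be redistributed over the known anchors, at the price of squaring its size.

**Proposition 4.1** (Square law for the relaxation). *The solution computed in Step 2 of Algorithm 2 satisfies $|\det\Phi|^{1/p}\ge\sqrt p\,v^2/8$.*

*Proof.* Take an admissible family $f_1,\dots,f_p$ with nonsingular matrix $R$. By Lemma 4.1(2), there are probability vectors $(\theta_{kj})_j$ with $r_k/A(r_k)=\sum_j\theta_{kj}z_j$. Assign the filter $\sum_k\theta_{kj}f_k$ to the anchor $z_j$. The new family has the same sum of abundance vectors and no larger total cost, so it is admissible. Its matrix is

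$$\sum_jz_j\sum_k\theta_{kj}r_k^\top=\sum_k\frac{r_kr_k^\top}{A(r_k)},$$

which is symmetric and positive definite. By Lemma 4.1(3) and the arithmetic–geometric mean inequality, its determinant is

$$\frac{(\det R)^2}{\prod_kA(r_k)}\ge(\det R)^2\Big(\frac{\sqrt p}4\Big)^p.$$

Hence the value of (2.2) is at least $p\log(\sqrt p\,v^2/4)$. An additive error $1$ loses at most a factor $\exp(1/p)<2$ in the $p$th root of the determinant.

It remains to note that $\det\Phi\ge\det X$ for $X=(\Phi+\Phi^\top)/2\succ0$. Indeed, $X^{-1/2}\Phi X^{-1/2}$ is the identity plus a skew-symmetric matrix, and so has determinant at least one. $\square$

**Lemma 4.3** (The two banks). *Algorithm 1 returns a bank of size at least $\sqrt p\,v^2/(350\ell)$. The flat bank is a bank of size at least $1/(6p\sqrt\ell)$.*

*Proof.* The nuclear norm of $\Phi L=\sum_jz_j(Lr_j)^\top$ is at most $p$. Consequently,

$$|\det\Phi|\det L\le1.\tag{4.1}$$

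We also claim that every orthogonal projector $P'$ of rank $d\ge1$ satisfies

$$\sum_j\|P'Lr_j\|\ge d/2.\tag{4.2}$$

Otherwise $T=(I+P')L$ has $\sum_j\|Tr_j\|\le p+d/2$. Then $(T^\top T)^{1/2}/(1+d/(2p))$ is feasible for (3.1). It improves the objective by at least $d(\log2-1/2)>1/10$, a contradiction.

In each round of Algorithm 1, admissibility gives $\sum_j\chi_j\le4p$. Each $\chi_j$ is positive, since only the zero filter has cost zero. By (4.2), the selected filter satisfies $\|P_kL\hat r_k\|\ge(p-k+1)/(8p)$. Multiplying these bounds and using (4.1) yields

$$|\det[\hat r_1,\dots,\hat r_p]|\ge\frac{p!}{(8p)^p}\,|\det\Phi|\ge(8\mathrm e)^{-p}|\det\Phi|.$$

By construction, $c(\hat f_k)\le1$ and $\omega^\top\hat s_k\le1/p$. Since $\exp(x)\le1+2x$ on $[0,1]$, each round multiplies $\sum_i\exp(\bar s_i)$ by at most $1+2/p$. At the end, $\|\bar s\|_\infty\le\log n+2\le2\ell$. The returned filters thus have $\sum_ks_k\le\mathbf 1$ and cost at most one each, so they form a bank. The size bound follows from Proposition 4.1 and $128\mathrm e<350$.

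For the flat bank, (3.2) gives $0\le s_{ki}\le1/p$. Lemma 4.1(1) gives

$$\sum_k\|\xi_k\|^2\le\frac{2\lambda p^3}{32p^2\ell}\le\lambda p.$$

The total cost is at most $p/2+1+p\le3p$, and the size equals $1/(p\sqrt{32\ell})$. $\square$

**Lemma 4.4** (From a bank to a solution). *For a bank of size $w>0$ and every $h\in\mathbb R^p$,*

$$F_1(Q_k(h))\le\lambda p/8\ \text{ for all }k,\qquad \max_k|\det Q_k(h)|\ge(w/6)^p\|h\|.$$

*Proof.* Replace the $k$th filter by zero, and write the filter equations as $R_kY+b\mathbf 1^\top=S+\Xi$. For the $i$th pixel,

$$\tfrac12PR_ky_i+\tfrac1p\mathbf 1=\Big(\tfrac12PSe_i-\tfrac12Pb+\tfrac1p\mathbf 1\Big)+\tfrac12P\Xi e_i.$$

The entries of $PSe_i$ are at least $-1/p$, and those of $Pb$ are at most $1/p$. The vector in parentheses therefore belongs to $\mathcal S_p$. This gives $F_1\le\|\Xi\|_F^2/8\le\lambda p/8$.

Write $h=\sum_j\mu_jr_j$. Subtracting the $k$th row of $Q_k(h)$ from the other rows shows that

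$$|\det Q_k(h)|=2^{1-p}p^{-1}|\mu_k|\,w^p.$$

By Lemma 4.1, $\|h\|\le4\sqrt p\max_k|\mu_k|$. The second claim follows from $2p^{3/2}\le3^p$. $\square$

**Theorem 4.1** (Global approximation guarantee). *Let $Y$ have rank $p\ge2$. There is an absolute constant $C$ such that, with $\rho=Cp^{1/4}\ell^{3/4}$, the output of Algorithm 2 has the following properties.*

1. *For every $\lambda>0$, we have $\psi(\hat Q)\le\psi^*+\lambda p\log\rho$.*
2. *If $\lambda=0$ and the pixels lie on a hyperplane $a^\top y=1$, then $\hat Q$ is feasible for (1.1), and*
$$V(\hat Q)\le\rho^pV^*,\qquad \Gamma(\hat Q)\le C\min\{\ell(\Gamma^*)^2,\ \sqrt{p\ell}\}.$$

*Proof.* By Lemma 4.3, the size $w$ of the retained bank satisfies

$$w\ge\max\Big\{\frac{\sqrt p\,v^2}{350\ell},\ \frac1{6p\sqrt\ell}\Big\}\ge\frac v{46\,p^{1/4}\ell^{3/4}}.\tag{4.3}$$

Let $\lambda>0$, let $Q$ be any nonsingular matrix, and put $h=Q^\top\mathbf 1$. By (3.3) and Lemmas 4.2 and 4.4,

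$$\psi(Q)\ge F_2(h)-\lambda\log\big((4v)^p\|h\|\big),\qquad \psi(\hat Q)\le\frac{\lambda p}8+F_2(h)-\lambda\log\big((w/6)^p\|h\|\big).$$

Thus $\psi(\hat Q)-\psi(Q)\le\lambda p\,(1/8+\log(24v/w))$, and (4.3) proves (1).

For $\lambda=0$, both $F_1(Q_k(a))$ and $F_2(a)$ vanish, so $\hat Q$ is feasible. The same lemmas give

$$V^*\ge\frac1{(4v)^p\|a\|},\qquad V(\hat Q)\le\frac{(6/w)^p}{\|a\|}.\tag{4.4}$$

The bound on $V(\hat Q)/V^*$ follows from (4.3).

To estimate $\Gamma(\hat Q)$, recall that $\|y_i\|^2\le2p$ for all $i$. Hence $\|a\|\ge(2p)^{-1/2}$, while $\|a\|^2=\mathbf 1^\top\pi\le1$ by (2.1). Hadamard's inequality gives $W\le(2p)^{p/2}$. The Cauchy–Binet formula applied to (2.1) gives $1\le W^2/p!$. Therefore (4.4) implies

$$\Gamma^*\ge\frac1{Cv\sqrt p},\qquad \Gamma(\hat Q)\le\frac C{w\sqrt p}.$$

Substituting the first inequality of (4.3) completes the proof. $\square$

**Corollary 4.1** (Exponents). *Suppose that $\log n=p^{o(1)}$. Then Algorithm 2 has approximation factor $p^{(1/4+o(1))p}$ for (1.1) and additive error $(1/4+o(1))\lambda p\log p$ for (1.2). On instances of (1.1) with $\Gamma^*\le p^g$, it achieves $\Gamma(\hat Q)\le p^{\min\{2g,1/2\}+o(1)}$.*

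## 5. Conditional optimality of the exponents

The lower bounds rest on the following conjecture. It originates in the work of Bhaskara et al. [15] and is the case of planted size $\sqrt N$ of [16, Conjecture 2]. It is supported by Sherali–Adams lower bounds [16] and low-degree polynomial lower bounds [17].

**Assumption 5.1** (Planted dense subgraph conjecture). *Fix $0<\beta<\alpha<1$, and put $K=\lfloor\sqrt N\rfloor$. Let $G_0$ be an Erdős–Rényi graph on $N$ vertices with edge probability $N^{\alpha-1}$. Let $H$ be an independent Erdős–Rényi graph with edge probability $K^{\beta-1}$, placed on a uniformly random set of $K$ vertices. No randomized polynomial-time algorithm distinguishes $G_0$ from $G_0\cup H$ with error probability tending to zero.*

The proof allows any edge probability $(1+o(1))K^{\beta-1}$ in $H$. It therefore also covers the convention in which the planted graph replaces the existing edges.

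Fix a rational $\delta\in(0,1/10)$, take $N$ large, and set

$$\alpha=\delta,\quad \beta=\delta(1-\delta/4),\quad t=\lfloor K^\beta/\log^2N\rfloor,\quad m=\lceil\log N\rceil,\quad \Lambda=2\log^2N.$$

Split the vertex set into $t$ fixed classes whose sizes differ by at most one. For a graph $G$, let $\mathcal N_c(x)$ be the set of neighbors of $x$ in class $c$, and define the cone

$$\mathcal C(G)=\Big\{u\in\mathbb R^N_+:\ \sum_{x'\in\mathcal N_c(x)}u_{x'}\ge u_x\text{ for all }x,c\Big\}.$$

We use the following terms.

- A vertex set $S$ is *self-supporting* if $\mathbf 1_S\in\mathcal C(G)$.
- The graph is *rich* if $|\mathcal N_c(x)|\ge2$ for all $x,c$.
- A rich graph is *covered* if it has a family of self-supporting sets of size at most $K$ such that each vertex lies in at most $\Lambda$ of them and at most $2N/\log N$ vertices lie in none.
- The graph is *$\Delta$-sparse on* a vertex set $Z$ if every $Z'\subseteq Z$ spans at most $\Delta|Z'|$ edges.

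For a rich graph $G$ and $p\ge p_0:=Nm$, we construct an instance $Y(G,p)$ of (1.1). Index the first $p_0$ coordinates by pairs $(x,i)$, where $x$ is a vertex and $1\le i\le m$. For $q\in\mathbb R^p$, put $u(q)_x=\sum_iq_{x,i}$. The pixels are $e_1,\dots,e_p$ and, for each pair $(x,c)$, the vector $y$ defined by

$$q^\top y=\frac{\sum_{x'\in\mathcal N_c(x)}u(q)_{x'}-u(q)_x}{m(|\mathcal N_c(x)|-1)}\qquad(q\in\mathbb R^p).$$

Every pixel has coordinate sum one, and there are at most $p^2$ pixels. The pixels of the second kind have squared norm at most $3/m\le1$, so $W=1$ by Hadamard's inequality. A matrix $Q$ is feasible exactly when its rows sum to $\mathbf 1^\top$ and belong to

$$\mathcal K=\{q\ge0:\ u(q)\in\mathcal C(G)\}.$$

Since $G$ is rich, $\mathcal K$ contains every positive vector whose largest entry is at most twice its smallest entry.

**Lemma 5.1** (Covered graphs give small simplices). *If $G$ is covered, then $Y(G,p)$ satisfies $V^*\le N^{(1/4+o(1))p_0}$, uniformly in $G$ and $p$.*

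*Proof.* It suffices to treat $p=p_0$, because a feasible matrix can be extended by an identity block. Let $S_j$ be the self-supporting sets. Choose disjoint sets $S_j'\subseteq S_j$ with the same union, and put $K_j=|S_j'|$. The rows of $\sqrt{K_j/2}\,U_{K_j}$ give $K_j$ orthogonal vectors $\phi\in[-1,1]^N$, supported on $S_j'$ and of norm $\sqrt{K_j/2}$. For each such $\phi$ and each $i<m$, define

$$b=\frac{\mathbf 1_{S_j}\otimes(e_i+e_{i+1})}{16\Lambda K_j},\qquad d=\frac{\phi\otimes(e_i-e_{i+1})}{16\Lambda K_j}.$$

Both $b+d$ and $b-d$ are nonnegative, and $u(b\pm d)$ is a multiple of $\mathbf 1_{S_j}$. Hence both belong to $\mathcal K$. For any choice of signs, the sum of all these vectors is at most $\frac14\mathbf 1$.

There are between $p_0-3p_0/\log N$ and $p_0$ such pairs. Vectors $d$ with different $\phi$ are orthogonal, and the Gram determinant of the vectors $e_i-e_{i+1}$ is $m\ge1$. The vectors $d$ therefore span a volume of at least $(23\Lambda\sqrt K)^{-p_0}$.

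Take an orthonormal basis of the orthogonal complement of their span. For each basis vector $\phi'$, add the pair $b=3\cdot\mathbf 1/(16p_0)$, $d=\phi'/(16p_0)$. Again $b\pm d\in\mathcal K$, and the sum of these additional vectors is at most $\frac14\mathbf 1$. We now have $p_0$ pairs $(b_k,d_k)$ with

$$|\det[d_1,\dots,d_{p_0}]|\ge(23\Lambda\sqrt K)^{-p_0}(16p_0)^{-3p_0/\log N}=N^{-(1/4+o(1))p_0}.$$

For independent uniform signs $\sigma_k$, multilinearity gives

$$\det[d_k]_k=\mathbb E\Big[\det[b_k+\sigma_kd_k]_k\prod_k\sigma_k\Big].$$

Some choice $q_k=b_k+\sigma_kd_k$ thus has at least the same absolute determinant.

The remainder $q_0=\mathbf 1-\sum_kq_k$ has entries in $[1/2,1]$, so it belongs to $\mathcal K$. Write $\mathbf 1=\sum_k\mu_kq_k$. Since $q_k\ge0$ and $\sum_kq_k\le\mathbf 1$, some $\mu_k$ is at least one. Replacing this $q_k$ by $q_k+q_0$ multiplies the determinant by $\mu_k$ and gives a feasible matrix. $\square$

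For nonzero $u\ge0$, we measure concentration by $\theta(u)=\|u\|/\|u\|_1$.

**Lemma 5.2** (Small simplices give concentrated vectors). *If $Q$ is feasible for $Y(G,p)$, then some row $q$ has $u(q)\ne0$ and $\theta(u(q))\ge|\det Q|^{1/p_0}$.*

*Proof.* Let $\theta$ be the largest value of $\theta(u(q))$ over the rows with $u(q)\ne0$. Divide the first $p_0$ columns of $Q$ by $\theta$. Since $Q$ is nonnegative, each row $q$ then has Euclidean norm at most its original $\ell_1$ norm. These $\ell_1$ norms sum to $p$. Hadamard's inequality and the arithmetic–geometric mean inequality give $\theta^{-p_0}|\det Q|\le1$. $\square$

**Lemma 5.3** (Concentrated vectors give dense subgraphs). *Let $G$ have maximum degree at most $D=2N^\delta$. Let $u\in\mathcal C(G)$ with $\|u\|_1=1$, and put*

$$\tau=N^{2\delta-1},\qquad Z=\{x:u_x\ge\tau\}.$$

*If $G$ is $\Delta$-sparse on $Z$ for some $\Delta\le\log^3N$, then $\|u\|<N^{2\delta-1/2}$ for large $N$.*

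*Proof.* Let $X_z=\{x:u_x\ge z\}$, so that $|X_z|\le1/z$ and $X_z=\emptyset$ for $z>1$. Put $\gamma=2-\delta$ and $\mu=\sup_{z>0}z^\gamma|X_z|$. This number is finite and positive.

Fix $z\ge2D\tau$, and put $z_0=tz/(2D)\in[\tau,z]$. For every $x\in X_z$ and every class $c$, we have $\sum_{x'\in\mathcal N_c(x)}\min\{u_{x'},z\}\ge z$. Summing over $x$ and $c$ gives

$$tz|X_z|\le\int_0^zE(X_z,X_{z'})\,dz',$$

where $E$ counts ordered pairs of adjacent vertices.

For $z'\le z_0$, the integrand is at most $D|X_z|$, so this range contributes at most half of the left side. For $z_0\le z'\le z$, we have $X_z\subseteq X_{z'}\subseteq Z$, so the integrand is at most $2\Delta|X_{z'}|\le2\Delta\mu(z')^{-\gamma}$. It follows that $tz|X_z|\le4\Delta\mu z_0^{1-\gamma}/(\gamma-1)$, and hence

$$z^\gamma|X_z|\le\frac{8\Delta D^{\gamma-1}}{(\gamma-1)t^\gamma}\,\mu\le\frac\mu2.$$

The last step holds for large $N$, because $t^\gamma=N^{\delta(1-\delta/4)(1-\delta/2)-o(1)}$ and $D^{\gamma-1}\le2N^{\delta(1-\delta)}$.

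The supremum defining $\mu$ is therefore determined by $z<2D\tau$, and so $\mu\le(2D\tau)^{\gamma-1}$. Finally,

$$\|u\|^2=\int_0^12z|X_z|\,dz\le\frac{2\mu}\delta\le\frac8\delta N^{-(1-3\delta)(1-\delta)}<N^{4\delta-1}.\qquad\square$$

Lemma 5.1 needs many planted sets, whereas Assumption 5.1 supplies only one. In the next proof we plant the others ourselves and remove them as the solver exposes them. The solver cannot tell them apart from the hidden set.

**Proposition 5.1** (Reduction). *Suppose that a randomized polynomial-time procedure, given any covered graph $G$ with $N$ large, returns with probability at least $2/3$ a nonzero $u\in\mathcal C(G)$ with $\theta(u)\ge N^{2\delta-1/2}$. Then Assumption 5.1 is false.*

*Proof.* Success can be checked, so repetition reduces the failure probability to $3^{-N}$. We normalize the output to $\|u\|_1=1$ and define $Z$ as in Lemma 5.3. Note that $|Z|\le N^{1-2\delta}$. Put

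$$T=\lceil(N/K)\log^2N\rceil,\qquad T_0=\lceil(N/K)\log N\rceil,\qquad \Delta_0=\lceil2/\delta\rceil.$$

Let $H_1,\dots,H_T$ be independent copies of $H$, with vertex sets $S_1,\dots,S_T$. For $J\subseteq\{1,\dots,T\}$, write $G_J=G_0\cup\bigcup_{j\in J}H_j$. With probability $1-o(1)$, all of the following hold.

(a) The graph $G_0$ is rich, each vertex lies in at most $\Lambda$ sets $S_j$, and every $G_J$ has maximum degree at most $2N^\delta$.

(b) Each $S_j$ is self-supporting in $H_j$.

(c) Any $T_0$ of the sets $S_j$ leave at most $2N/\log N$ vertices uncovered.

(d) The graph $G_0$ is $\Delta_0$-sparse on every set of at most $N^{1-2\delta}$ vertices.

Part (a) follows from Chernoff bounds. Indeed, each $|\mathcal N_c(x)|$ in $G_0$ has mean at least $N^{\delta/2}$, each vertex lies in $(1+o(1))\log^2N$ sets on average, and the planted graphs add at most $2\Lambda K^\beta=o(N^\delta)$ to each degree.

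For (b), with probability $1-o(1)$ each $S_j$ meets each class in at least $K/(2t)$ vertices. A given vertex of $S_j$ then has no neighbor in a given class with probability at most $\exp(-\frac13\log^2N)$, and a union bound applies.

For (c), a fixed set of at least $2N/\log N$ vertices avoids $T_0$ given sets $S_j$ with probability at most $\exp(-2N)$. There are at most $2^{N+T}\le4^N$ choices.

For (d), a fixed set of $i\le N^{1-2\delta}$ vertices spans at least $\Delta_0i$ edges with probability at most $(iN^{\delta-1})^{\Delta_0i}\le N^{-2i}$. There are at most $N^i$ such sets.

We now describe the test. Given an input graph $G$, generate $H_2,\dots,H_T$ and put $J=\{2,\dots,T\}$. While $|J|\ge T_0$, do the following.

1. Run the procedure on $G\cup\bigcup_{j\in J}H_j$ and compute $Z$. If the procedure fails, answer "null".
2. If $G$ is not $\Delta_0$-sparse on $Z$, answer "planted".
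3. Delete from $J$ every $j$ for which $H_j$ is not $\Delta_0$-sparse on $Z$. If there is no such $j$, answer "null".

If the loop ends, answer "null". Sparsity can be tested by maximum flow [19], so the test runs in polynomial time. For $G=G_0$, property (d) shows that it answers "null" with probability $1-o(1)$.

Suppose that $G=G_0\cup H_1$. Consider an auxiliary process that starts from $J=\{1,\dots,T\}$. While $|J|>T_0$, it runs the procedure on $G_J$ and deletes every $j\in J$ for which $H_j$ is not $\Delta_0$-sparse on $Z$. It stops early if the procedure fails or nothing is deleted.

On the event (a)–(d), every graph given to the procedure is covered, so all calls succeed except with probability $T3^{-N}$. A successful call deletes at least one index. Otherwise each $Z'\subseteq Z$ would span in $G_J$ at most

$$\Delta_0|Z'|+\sum_{j\in J}\Delta_0|Z'\cap S_j|\le\Delta_0(1+\Lambda)|Z'|$$

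edges, contradicting Lemma 5.3. Hence at least $T-T_0$ indices are deleted with probability $1-o(1)$.

The law of the auxiliary process is invariant under permutations of the indices. The index $1$ is therefore deleted with probability at least $(1-o(1))(1-T_0/T)=1-o(1)$.

Couple the test and the auxiliary process by using the same random bits. They make the same calls until the test answers. The test answers "planted" no later than the round in which the index $1$ is deleted, because $H_1\subseteq G$. Both error probabilities thus tend to zero. $\square$

**Theorem 5.1** (Matching lower bounds). *Suppose that Assumption 5.1 holds, and fix $\epsilon>0$. No randomized polynomial-time algorithm performs any of the following tasks with probability at least $2/3$ on every instance with $p$ large and $n\le p^6$.*

1. *For a fixed $g\in(0,1/4]$, given an instance of (1.1) with $\Gamma^*\le p^g$, find a feasible $Q$ with $\Gamma(Q)\le p^{2g-\epsilon}$.*
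2. *Given an instance of (1.1), find a feasible $Q$ with $V(Q)\le p^{(1/4-\epsilon)p}V^*$.*
3. *For a fixed rational $\lambda>0$, given an instance of (1.2), find $Q$ with $\psi(Q)\le\psi^*+(1/4-\epsilon)\lambda p\log p$.*

*Proof.* Decreasing $\epsilon$ only makes each task easier, so we may assume that it is small. Choose $\delta<\epsilon/4$. In each case, we turn an algorithm into the procedure of Proposition 5.1. Let $G$ be covered.

For (1), choose a rational $\vartheta\in(0,1)$ with $4g-\epsilon<\vartheta<4g$, and put $p=\lceil p_0/\vartheta\rceil=N^{1+o(1)}$. Since $W=1$, Lemma 5.1 shows that $Y(G,p)$ has $\Gamma^*\le p^{\vartheta/4+o(1)}\le p^g$. The algorithm returns a feasible $Q$ with $|\det Q|\ge p^{-(2g-\epsilon)p}$. We have $(2g-\epsilon)/\vartheta<1/2-\epsilon/2$. Lemma 5.2 therefore supplies $u\in\mathcal C(G)$ with

$$\theta(u)\ge N^{-1/2+\epsilon/2-o(1)}\ge N^{2\delta-1/2}.$$

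An algorithm for (2) would perform task (1) with $g=1/4$.

For (3), take $p=p_0$ and repeat each pixel of $Y(G,p)$ exactly $\lceil\lambda p^3\rceil$ times. Then $n\le p^6$ for large $p$, and Lemma 5.1 gives

$$\psi^*\le(1/4+o(1))\lambda p\log N.\tag{5.1}$$

Let $Q$ be the output, with rows $q_k^\top$. Let $\eta$ be the largest absolute entry of $Qy_i-\Pi(Qy_i)$ over all pixels, where $\Pi$ is the Euclidean projection onto $\mathcal S_p$. Since the pixels have coordinate sum one, the vectors $q_k'=q_k+\eta\mathbf 1$ belong to $\mathcal K$. Each column of $Q$ has sum at most $1+p\eta$, so $\sum_k\|q_k'\|_1\le p(1+2p\eta)$.

Let $\theta$ be the largest value of $\theta(u(q_k'))$ over the nonzero $q_k'$. Since $\theta\ge N^{-1/2}\ge p^{-1/2}$,

$$\|q_k\|\le\|q_k'\|+\eta\sqrt p\le\theta(\|q_k'\|_1+p\eta).$$

As in Lemma 5.2, this gives $|\det Q|\le\theta^p(1+3p\eta)^p$. The repeated pixels contribute at least $\lambda p^3\eta^2/2$ to $\psi(Q)$. Consequently,

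$$\frac{\psi(Q)}{\lambda p}\ge\frac{(p\eta)^2}2-\log(1+3p\eta)-\log\theta\ge-\frac92-\log\theta.$$

Together with (5.1) and the assumed guarantee, this yields $\theta\ge N^{-1/2+\epsilon-o(1)}\ge N^{2\delta-1/2}$. Proposition 5.1 applies again. $\square$

**Corollary 5.1** (Optimal exponents). *Under Assumption 5.1, all exponents in Corollary 4.1 are optimal among randomized polynomial-time algorithms. This includes $\min\{2g,1/2\}$ for every $g>0$.*

*Proof.* Only the case $g>1/4$ remains. The instances with $\Gamma^*\le p^g$ include those with $\Gamma^*\le p^{1/4}$, so Theorem 5.1(1) applies. $\square$

**Remark 5.1** (Scope of the results). Theorem 4.1 is unconditional, while Theorem 5.1 depends on Assumption 5.1 and concerns finding a solution. Both are worst-case statements about objective values, and neither bounds the spectral angle of the estimated endmembers. The constants have not been optimized, so the improvement over [7] is asymptotic in $p$. The output of Algorithm 2 can be refined by any method that does not increase the objective, and it keeps its guarantee.

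## 6. Conclusions

We gave a polynomial-time method for the minimum-volume enclosing simplex problem and for the penalized LHU model with any penalty weight. When the number of pixels is polynomial in the number $p$ of endmembers, it lowers the approximation factor per dimension for the enclosing simplex from order $p^{1/2}$ to $p^{1/4+o(1)}$, and it gives the corresponding additive guarantee for the penalized model. Under the planted dense subgraph conjecture, no polynomial-time solver has a smaller exponent, including a stochastic gradient method run for polynomially many iterations. It remains open whether the exponent $1/4$ can be proved optimal under a worst-case complexity assumption, and whether the dependence on $\log n$ can be removed.

## References

1. Z. Zhang, F. Xu, Adaptive moments method for linear hyperspectral unmixing, AIMS Press, 2026.
2. M. D. Craig, Minimum-volume transforms for remotely sensed data, *IEEE Trans. Geosci. Remote Sens.*, **32** (1994), 542–552.
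3. C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, A. Ambikapathi, Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case, *IEEE Trans. Geosci. Remote Sens.*, **53** (2015), 5530–5546.
4. J. M. Bioucas-Dias, A variable splitting augmented Lagrangian approach to linear spectral unmixing, *First Workshop on Hyperspectral Image and Signal Processing*, 2009.
5. F. Xu, Y. Wang, Y. Li, L. Liu, T. Tian, Gradient type methods for linear hyperspectral unmixing, *CSIAM Trans. Appl. Math.*, **3** (2022), 109–132.
6. A. Packer, NP-hardness of largest contained and smallest containing simplices for V- and H-polytopes, *Discrete Comput. Geom.*, **28** (2002), 349–377.
7. D. Galicer, M. Merzbacher, D. Pinasco, The minimal volume of simplices containing a convex body, arXiv:1707.03246, 2017.
8. M. E. Winter, N-FINDR: an algorithm for fast autonomous spectral end-member determination in hyperspectral data, *Proc. SPIE*, **3753** (1999), 266–275.
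9. A. Nikolov, Randomized rounding for the largest simplex problem, *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015, 861–870.
10. D. A. Spielman, H. Wang, J. Wright, Exact recovery of sparsely-used dictionaries, *Proceedings of the 25th Conference on Learning Theory*, 2012.
11. V. Bittorf, B. Recht, C. Ré, J. A. Tropp, Factoring nonnegative matrices with linear programs, *Advances in Neural Information Processing Systems*, **25** (2012).
12. J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, *Canad. J. Math.*, **12** (1960), 363–366.
13. D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.*, **63** (1978), 207–212.
14. P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, *J. Comput. System Sci.*, **37** (1988), 130–143.
15. A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan, Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 2010, 201–210.
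16. E. Chlamtáč, P. Manurangsi, Sherali–Adams integrality gaps matching the log-density threshold, arXiv:1804.07842, 2018.
17. A. Dhawan, C. Mao, A. S. Wein, Detection of dense subhypergraphs by low-degree polynomials, arXiv:2304.08135, 2023.
18. M. Grötschel, L. Lovász, A. Schrijver, *Geometric algorithms and combinatorial optimization*, Berlin: Springer, 1988.
19. A. V. Goldberg, *Finding a maximum density subgraph*, Technical report, University of California, Berkeley, 1984.
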